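\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}_N}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of Asymptotic Normality for Rank Estimators of Bundle Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the main theorem of \citet{OY}, that their two-step kernel-weighted rank estimator for bundle choice is $\sqrt N$-consistent and asymptotically normal. One expansion, valid on the whole parameter space, covers both steps. The population criterion decreases along rays from the true parameter, so no separate consistency proof is needed. The first-step error merely translates a density, so no third-order U-process arises. The only maximal inequality we use is proved in full. The theorem is not true exactly as printed. We correct its formulas, add explicit regularity conditions, and show by example that its smoothness assumption does not remove the bias. The bandwidth conditions are unchanged.

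\bigskip\noindent{\small\emph{JEL classification}: C13, C14, C35.}

\medskip\noindent{\small\emph{Keywords}: Bundle choice; Rank correlation; Kernel matching; Two-step estimation; U-processes.}
\end{abstract}

\section{Introduction}

A consumer who is offered two goods may buy neither, one, or both, and the pair may be worth more or less to her than its parts. \citet{OY}, henceforth OY, estimate the preference coefficients of such a model without specifying the distribution of the errors. They match agents on some regressors and rank them on the others, in two steps, the second of which matches on indexes estimated in the first. Their main result (Theorem 2.2 there) gives the $\sqrt N$ normal limit of both steps.

The method descends from the maximum rank correlation (MRC) estimator of \citet{Han}, whose limit was found by \citet{Sherman93}. Kernel-weighted versions were studied by \citet{AHK}, \citet{AS}, \citet{Jochmans} and \citet{KOT}. This literature rests on bounds for degenerate U-processes due to \citet{NP} and \citet{Sherman94a,Sherman94b}; see \citet{CK} and \citet{FHLZ} for later ones. \citet{CJN} use convexity to treat other kernel-weighted pairwise estimators, but a rank criterion is a step function. OY follow Sherman through seven lemmas. They prove consistency, find a preliminary rate, and repeat the rate argument to improve it. They account for the first step by a Taylor expansion of the kernel, which leads to a U-process of order three.

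Our proof omits these stages, for three reasons. First, the population criterion is monotone along every ray from the true parameter. A nonsingular Hessian therefore gives a global quadratic bound, and a single inequality yields consistency and the final rate together. Second, given the remaining regressors, an error in the first step translates the matching variable. One integral formula then delivers the score, the Hessian, the bias and the first-step correction. Third, the kernel is an average of functions that each depend on the first-step parameter through one sign. Hence one elementary inequality, for summands determined by three signs, disposes of the degenerate remainder in both steps.

Several ingredients are borrowed. That inequality is a special case of those of \citet{NP} and \citet{Sherman94a}, and we prove it by their method, with the packing argument of \citet{Dudley}. Local envelopes and summation over shells come from \citet{KP}, and the closing comparison of quadratics from \citet{Sherman93}. Indexing a process by a first-step parameter is a standard device (e.g., \citealp{CLV}). The bias bound uses the convolution argument of \citet{GN}. Beyond textbook analysis and probability, we quote only Bonami's moment inequality and the classical uniform law of large numbers.

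We prove both conclusions of OY's theorem for all bandwidths it admits. The printed statement needs repair, however, and our version has four supplementary conditions, whose status is explained in Section \ref{sec:asy}.

Section \ref{sec:model} states the model and the theorem, and Section \ref{sec:concl} concludes. The proof occupies Appendixes \ref{app:main} and \ref{app:lemmas}. Appendix \ref{app:example} contains a counterexample and is not part of the proof.

\begin{notation}
Agents are indexed by $i$ and $m$. For a variable $A$, $A_{im}=A_i-A_m$; for a function of two observations, the subscript $im$ indicates its arguments. The vector $\tilde v$ is $v$ without its first element. The first element of each coefficient vector is fixed at 1, so differences such as $\hat\beta-\beta$, and derivatives in the coefficients, refer to the other elements. Norms are Euclidean, $\sgn(0)=0$, and $C$ is a finite constant that does not depend on $N$ and may change from line to line.
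\end{notation}

\section{Cross-Sectional Model}\label{sec:model}

An agent with regressors $Z=(X_1,X_2,W)\in\R^{k_1}\times\R^{k_1}\times\R^{k_2}$ picks the $d=(d_1,d_2)\in\{0,1\}^2$ with the largest utility
\[
U_d=F_1(X_1'\beta,\epsilon_1)d_1+F_2(X_2'\beta,\epsilon_2)d_2+\eta F_b(W'\gamma)d_1d_2 .
\]
Let $Y_d$ indicate that $d$ is picked. We observe $O_i=(Y_i,Z_i)$, $i=1,\dots,N$. As in OY's proof, all regressors are continuously distributed.

\subsection{Localized MRC Estimator}

For $v\in\R^q$ put $\K_h(v)=\prod_{l=1}^q h^{-1}K(v_l/h)$. The estimator $\hat\beta$ maximizes
\begin{align*}
\sum_{i<m}\sum_d (Y_{md}-Y_{id})\big\{&(-1)^{d_1}\K_{h_N}(X_{im2},W_{im})\sgn(X_{im1}'b)\\
&+(-1)^{d_2}\K_{h_N}(X_{im1},W_{im})\sgn(X_{im2}'b)\big\}
\end{align*}
over $b\in\mathcal B$. Then $\hat\gamma$ maximizes
\[
\sum_{i<m}\K_{\sigma_N}(X_{im1}'\hat\beta,X_{im2}'\hat\beta)\,(Y_{i(1,1)}-Y_{m(1,1)})\sgn(W_{im}'r)
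\]
over $r\in\mathcal R$. Both criteria are built from
\begin{equation}\label{eq:L}
L_N(s,t)=\binom N2^{-1}\sum_{i<m}g_{im}(s,t),\qquad
g_{im}(s,t)=\K_h(V_{im}+T_{im}t)\,D_{im}\,S_{im}(s),
\end{equation}
where $S_{im}(s)=\sgn(I_{im}+R_{im}'s)-\sgn(I_{im})$. The response $D$, the matching variable $V\in\R^q$, the index $I$ and the other symbols are read from one of three rows:
\begin{center}
\begin{tabular}{ccccccccc}
\toprule
Row & $D$ & $V$ & $I$ & $R$ & $T$ & $q$ & $h$ & $\kappa$\\
\midrule
1 & $Y_{(1,0)}+Y_{(1,1)}$ & $(X_2,W)$ & $X_1'\beta$ & $\tilde X_1$ & $0$ & $k_1+k_2$ & $h_N$ & $\kappa_\beta$\\
2 & $Y_{(0,1)}+Y_{(1,1)}$ & $(X_1,W)$ & $X_2'\beta$ & $\tilde X_2$ & $0$ & $k_1+k_2$ & $h_N$ & $\kappa_\beta$\\
3 & $Y_{(1,1)}$ & $(X_1'\beta,X_2'\beta)$ & $W'\gamma$ & $\tilde W$ & $(\tilde X_1,\tilde X_2)'$ & $2$ & $\sigma_N$ & $\kappa_\gamma$\\
\bottomrule
\end{tabular}
\end{center}
A superscript $[j]$ marks row $j$ when needed. For $j=1,2$ we have $\sum_d(-1)^{d_j}Y_d=1-2D^{[j]}$. So $\hat\beta-\beta$ maximizes $2L_N^{[1]}(s,0)+2L_N^{[2]}(s,0)$, and $\hat\gamma-\gamma$ maximizes $L_N^{[3]}(s,\hat\beta-\beta)$.

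\subsection{Asymptotic Properties}\label{sec:asy}

Write $p(V,I)=\E[D\mid Z]$. We recall the parts of OY's Assumptions C1--C7 that matter here, under the same labels. Their C2 is not needed.
\begin{itemize}
\item[\textbf{C1}] The $O_i$ are i.i.d. The vector $(\epsilon_1,\epsilon_2,\eta)\in\R^2\times\R_+$ has a density and is independent of $Z$.
\item[\textbf{C3}] $\beta\in\mathcal B$ and $\gamma\in\mathcal R$, the sets of vectors with first element 1 and norm at most $C_b$ and $C_r$, respectively.
\item[\textbf{C4}] $F_1$, $F_2$ and $F_b$ increase strictly in each argument, and $F_b(0)=0$.
\item[\textbf{C5}] $\E\|Z\|^2<\infty$. In each row, $p$ has bounded continuous derivatives up to order $\kappa_1\ge1$, the density of $V$ given $(I,R)$ has them up to order $\kappa_2$, and $\kappa=\kappa_1+\kappa_2$ is even and exceeds $q$.
\item[\textbf{C6}] $K$ is bounded and continuously differentiable, and $\int K=1$. Its moments of orders $1,\dots,\bar\kappa-1$ vanish, where $\bar\kappa=\max\{\kappa_\beta,\kappa_\gamma\}$. Its moment of order $\bar\kappa$ is absolutely convergent and nonzero.
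\item[\textbf{C7}] In each row, $h\to0$, $\sqrt N h^q\to\infty$ and $\sqrt N h^\kappa\to0$.
\end{itemize}
By C1 and C4, utility ties have probability zero and $\E[D\mid Z]$ depends only on $(V,I)$. Raising $I$ adds the same nonnegative amount to the utilities of the alternatives counted in $D$ and leaves the others alone. Hence \emph{$p(v,\cdot)$ is nondecreasing}.

The limit distributions involve the following functions, in which $f_V$ is the density of $V$:
\begin{gather*}
\lambda_i(s)=f_V(V_i)\,\E[D_{im}S_{im}(s)\mid O_i,V_m=V_i],\\
\varrho_i(b)=2\lambda_i^{[1]}(b-\beta)+2\lambda_i^{[2]}(b-\beta),\qquad \tau_i(r)=\lambda_i^{[3]}(r-\gamma),\\
\mu(v_1,v_2,r)=f_V(v_1)\,\E[D_{im}S_{im}(r-\gamma)T_{im}\mid V_i=v_1,V_m=v_2]\quad\text{(row 3)}.
\end{gather*}
The matrix $\nabla^2_{13}\mu$ has $(a,l)$ entry $\sum_{j=1}^2\partial^2\mu_{jl}/\partial v_{1j}\partial\tilde r_a$. Put $H_\beta=\E[\nabla^2\varrho_i(\beta)]$ and $H_\gamma=\E[\nabla^2\tau_i(\gamma)]$. The smoothing bias is $B_N=\nabla_s\E[g_{im}(s,0)]|_{s=0}$, and we put $B_{N,\beta}=2B_N^{[1]}+2B_N^{[2]}$ and $B_{N,\gamma}=B_N^{[3]}$. The existence of these derivatives is part of what we prove.

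Let $\Xi=(R,T)$, and let $f(v,\iota\mid\Xi)$ be the conditional density of $(V,I)$. The supplementary conditions are these.
\begin{itemize}
\item[\textbf{R1}] $\|\beta\|<C_b$, $\|\gamma\|<C_r$, and $H_\beta$ and $H_\gamma$ are nonsingular.
\item[\textbf{R2}] In each row, $f(\cdot\mid\Xi)$ is continuously differentiable and $f+\|\nabla f\|\le M(\Xi)$, for some $M\ge1$ with $\E[M(\Xi)(1+\|\Xi\|^2)]<\infty$.
\item[\textbf{R3}] $K$ has bounded variation.
\item[\textbf{R4}] In each row, either (a) $\kappa_1\le\kappa_2$, and $f(\cdot\mid\Xi)$ has continuous $v$-derivatives up to order $\kappa_2$ with $L^2(\R^{q+1})$ norms at most $M(\Xi)$; or (b) $p$ and $f/M$ have bounded continuous $v$-derivatives up to order $\kappa$.
\end{itemize}

Condition R1 is presupposed by OY's statement, which inverts both Hessians. Moreover, at a boundary point the estimation error is confined to a half-space and cannot have a nondegenerate normal limit. Condition R2 licenses differentiation under the expectation; when $M$ is constant it needs only the second moments in C5. Together with R1, it takes the place of nine properties of $\varrho_i$, $\tau_i$ and $\mu$ that OY list without proof in their Appendix F. Condition R3 is the hypothesis of Lemma 22 of \citet{NP}, which OY invoke. We do not claim that R2 or R3 is necessary. Condition R4 serves only to make the bias negligible. The theorem is false without it (Appendix \ref{app:example}), and part (iii) below says exactly how far it can be weakened.

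\begin{theorem}\label{thm:main}
Under C1--C7 and R1--R4, the following hold.
\begin{itemize}
\item[(i)] $\hat\beta-\beta=-\frac2N H_\beta^{-1}\sum_{i=1}^N\nabla\varrho_i(\beta)+o_p(N^{-1/2})$, and
\[
\sqrt N(\hat\beta-\beta)\overset{d}{\to}N\big(0,\,4H_\beta^{-1}\E[\nabla\varrho_i(\beta)\nabla\varrho_i(\beta)']H_\beta^{-1}\big).
\]
\item[(ii)] $\sqrt N(\hat\gamma-\gamma)\overset{d}{\to}N\big(0,\,H_\gamma^{-1}\E[\Delta_i\Delta_i']H_\gamma^{-1}\big)$, where
\[
\Delta_i=2\nabla\tau_i(\gamma)+2\E[\nabla^2_{13}\mu(V_i,V_i,\gamma)]\,H_\beta^{-1}\nabla\varrho_i(\beta).
\]
\item[(iii)] If R4 is dropped, (i) holds if and only if $\sqrt N B_{N,\beta}\to0$. In that case (ii) holds if and only if $\sqrt N B_{N,\gamma}\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
Parts (i) and (ii) are OY's Theorem 2.2 with three corrections to its formulas. The influence functions contain $\nabla\varrho_i(\beta)$, where OY print $\varrho_i(\beta)$, which is zero. The functions $\varrho_i$ and $\tau_i$ condition on $Y_i$ as well as on the regressors; otherwise their gradients vanish. They also carry the factor $f_V(V_i)$, as the integral formula for $\tau_i$ in OY's Appendix F does.
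\end{remark}

\begin{remark}
OY's final bound on the degenerate remainder is $O_p(N^{-1-a/2}\sigma_N^{-2})$ with $a<1$. This gives $o_p(N^{-1})$ only when $\sqrt N\sigma_N^2$ grows at least like a power of $N$. The proof below allows arbitrarily slow growth, as C7 does, and so includes the logarithmic growth chosen in OY's simulations.
\end{remark}

\section{Conclusions}\label{sec:concl}

The limit theory of the two-step localized MRC estimator follows from one expansion of the criterion (\ref{eq:L}). The bundle structure is used only to show that $\E[D\mid Z]$ is a function of $(V,I)$ that is monotone in $I$. We have not considered the bootstrap, or OY's least absolute deviations and panel data estimators.

\appendix
\part*{\Large Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For a function $\phi_{im}=\phi(O_i,O_m)$, denote the degenerate part of its Hoeffding decomposition by
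\[
\U\phi=\binom N2^{-1}\sum_{i<m}\big\{\phi_{im}-\E[\phi_{im}\mid O_i]-\E[\phi_{im}\mid O_m]+\E\phi_{im}\big\}.
\]
A term is \emph{negligible} if the supremum of its absolute value divided by $\|s\|^2+N^{-1}$, over the range of parameters considered, is $o_p(1)$. All suprema are of Borel functions over compact Euclidean sets, so they are measurable once the probability space is completed.

We use three lemmas, proved in Appendix \ref{app:lemmas}. The first is needed only for the second, which is the expansion. The third bounds the bias.

\begin{lemma}\label{lem:max}
Let $\Theta\subset\R^n$ be compact, let $\phi_\theta(o,o')$ be Borel in $(\theta,o,o')$, and let $|\phi_\theta|\le G$ for all $\theta\in\Theta$, with $G$ bounded. Suppose that, for each $(o,o')$, the value $\phi_\theta(o,o')$ is determined by the signs of three affine functions of $\theta$, whose coefficients may depend on $(o,o')$. Then
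\[
\E\sup_{\theta\in\Theta}|\U\phi_\theta|\le CN^{-1}(\E G_{12}^2)^{1/2},
\]
where $C$ depends only on $n$.
\end{lemma}

\begin{lemma}\label{lem:exp}
Under C1--C7, R2 and R3, the following hold in each row, with $Q(s)=\E\lambda_i(s)$.
\begin{itemize}
\item[(a)] $\lambda_i$ is twice continuously differentiable, and $\nabla\lambda_i(0)$ has mean zero and finite variance. As $s\to0$, $Q(s)=\frac12s'\E[\nabla^2\lambda_i(0)]s+o(\|s\|^2)$. For every $s$, the map $a\mapsto Q(as)$ is nonincreasing on $[0,\infty)$.
\item[(b)] $B_N\to0$, and there is a continuous matrix function $\Gamma$ such that, for every $c>0$,
\[
L_N(s,t)-Q(s)-s'\Big\{\frac2N\sum_{i=1}^N\nabla\lambda_i(0)+B_N+\Gamma(s)t\Big\}
\]
is negligible over $\|s\|\le c$, $\|t\|\le cN^{-1/2}$. In row 3, $\Gamma(0)=-\E[\nabla^2_{13}\mu(V_i,V_i,\gamma)]$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:bias}
Under C1--C7, R2 and R4, $\sqrt N B_N\to0$ in each row.
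\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
One argument serves for both steps. It is applied to the second only when (i) holds, so that $\hat\beta-\beta=O_p(N^{-1/2})$ may be substituted for $t$. By Lemma \ref{lem:exp}, the estimation error $\hat s$ maximizes, over a bounded neighborhood of $0$, a function with $\Lambda_N(0)=0$ of the form
\[
\Lambda_N(s)=\bar Q(s)+s'\Psi_N(s)+\text{negligible}.
\]
In the first step $\bar Q(s)=\E\varrho_i(\beta+s)$ and $\Psi_N(s)=\frac2N\sum_i\nabla\varrho_i(\beta)+B_{N,\beta}$. In the second, $\bar Q(s)=\E\tau_i(\gamma+s)$ and
\[
\Psi_N(s)=\frac2N\sum_i\nabla\tau_i(\gamma)+B_{N,\gamma}+\Gamma(s)(\hat\beta-\beta).
\]
Let $H$ and $\bar B_N$ be the Hessian and the bias of the step at hand, and put $e_N=N^{-1/2}+\|\bar B_N\|$. Then $e_N\to0$ and $\sup_s\|\Psi_N(s)\|=O_p(e_N)$.

By Lemma \ref{lem:exp}(a), $\bar Q\le\bar Q(0)=0$, so the nonsingular matrix $H$ is negative definite. Thus $\bar Q(s)\le-c_0\|s\|^2$ on some ball $\|s\|\le\delta_0$, with $c_0>0$. Outside that ball, monotonicity along rays gives $\bar Q\le-c_0\delta_0^2$. The parameter set is bounded, so $\bar Q(s)\le-c_1\|s\|^2$ on all of it, for some $c_1>0$. Therefore
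\[
0\le\Lambda_N(\hat s)\le-(c_1-o_p(1))\|\hat s\|^2+O_p(e_N)\|\hat s\|+o_p(e_N^2),
\]
which gives $\hat s=O_p(e_N)$.

The point $s^*=-H^{-1}\Psi_N(0)$ is also $O_p(e_N)$, so it is feasible with probability tending to one. At both points, $\Lambda_N(s)=\frac12s'Hs+s'\Psi_N(0)+o_p(e_N^2)$, by Lemma \ref{lem:exp}(a) and the continuity of $\Gamma$. Hence, with probability tending to one,
\[
0\le\Lambda_N(\hat s)-\Lambda_N(s^*)=\tfrac12(\hat s-s^*)'H(\hat s-s^*)+o_p(e_N^2),
\]
and so
\begin{equation}\label{eq:final}
\hat s=-H^{-1}\Psi_N(0)+o_p(e_N).
\end{equation}
In the second step, (i) and the value of $\Gamma(0)$ give $\Psi_N(0)=N^{-1}\sum_i\Delta_i+B_{N,\gamma}+o_p(N^{-1/2})$.

If $\sqrt N\bar B_N\to0$, as Lemma \ref{lem:bias} guarantees under R4, then (\ref{eq:final}) and the central limit theorem give (i) and (ii). Otherwise, along a subsequence, $\sqrt N\bar B_N$ has a nonzero limit or diverges in norm. By (\ref{eq:final}), $\sqrt N\hat s$ then has a limit with nonzero mean or is not tight. This proves (iii).
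\end{proof}

\section{Additional Discussion: The Smoothness Condition}\label{app:example}

We give a model that satisfies all of OY's C1--C7, as well as R1--R3, but in which $\hat\gamma$ is not $\sqrt N$-consistent.

Take $k_1=1$, so that $\hat\beta=\beta$, and take $k_2=2$, $\gamma=(1,0)'$ and $C_r=2$. In row 3, $V=(X_1,X_2)$ and $W=(I,R)$. Let $F_1(x,\epsilon)=x+\epsilon$, $F_2(x,\epsilon)=2+\tanh(x+\epsilon)$ and $F_b=\tanh$. Let the errors be independent, with $\eta$ uniform on $[0,1]$, and let $\epsilon_1$ and $\epsilon_2$ have a smooth compactly supported density that is a positive constant on $[-3,3]$. Good 2 is always bought, and $Y_{(1,1)}=1[X_1+\epsilon_1+\eta\tanh I>0]$. So $p$ is smooth with bounded derivatives and does not depend on $x_2$. For $|x_1|\le2$ it is affine in $x_1$, with a constant positive slope, and $\partial_\iota p>0$.

Let $\ell$ be the logistic density. Let $\alpha$ be the density of a sum of four independent uniforms on $[-\frac12,\frac12]$; it is $C^2$ and supported on $[-2,2]$. For a small $e>0$, put $f_1=(1-e)\ell+e\alpha$ and give $(X_1,X_2,I,R)$ the density
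\[
\ell(x_2)\ell(\iota)\ell(w)\,[f_1(x_1)+e\alpha'(x_1)\tanh w].
\]
This density is $C^1$, lies between positive multiples of the product of four logistic densities, and has a gradient bounded by a multiple of itself. These facts give C2, R2, and C5 with $\kappa_1=7$ and $\kappa_2=1$. They also give the parts of OY's C5 not recalled above. Indeed, the densities of differences are positive and, as convolutions of two $C^1$ densities with bounded integrable gradients, have two bounded continuous derivatives. The conditional means given differences are ratios in which both terms, and their gradients, are bounded by a multiple of the denominator. Condition R1 holds because $H_\gamma=-2\E[R_{im}^2\,\partial_\iota p(V_i,I_i)f(V_i,I_i\mid R_m)]<0$, by (\ref{eq:Q}) below.

Let $\bar p(x_1)=\int p(x_1,x_2,\iota)\ell(\iota)^2\dd\iota$. The function $\Phi$ in (\ref{eq:Phi}) below is, at $(y,y_2)$, a positive constant times $(\ell*\ell)(y_2)J(y)$, where
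\[
J(y)=\int[\bar p(x)-\bar p(x-y)]\,[\alpha'(x)f_1(x-y)-f_1(x)\alpha'(x-y)]\dd x .
\]
The part $(1-e)\ell$ of $f_1$ contributes a smooth function of $y$, since a change of variables removes $y$ from the argument of $\alpha'$. As $\bar p$ is affine on $[-2,2]$, the part $e\alpha$ contributes a positive multiple of $y(\alpha*\alpha)'(y)$. Here
\[
(\alpha*\alpha)(y)=\frac1{7!}\sum_{j=0}^8(-1)^j\binom8j(y+4-j)_+^7 .
\]
On $[-1,1]$, therefore, $J$ is a smooth function vanishing at $0$ plus a positive multiple of $y_+^7$.

The functions $1,u,\dots,u^8,u_+^7$ are linearly independent on $[-1,1]$. So there is a smooth kernel of order 8, supported there, with $\int K(u)u_+^7\dd u\ne0$. For this kernel $B_{N,\gamma}/\sigma_N^7$ has a nonzero limit. The choice $h_N=\sigma_N=N^{-1/15}$ satisfies C7, yet $\sqrt N\sigma_N^7\to\infty$. By (\ref{eq:final}), $\sqrt N|\hat\gamma-\gamma|\to\infty$ in probability.

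\section{Proofs of Technical Lemmas}\label{app:lemmas}

We quote two classical facts.
\begin{itemize}
\item[-] \emph{Bonami's inequality} \citep{Bonami}. For independent uniform signs $\omega_i$, real numbers $a_{im}$ and $k\ge2$, $\big(\E|\sum_{i<m}a_{im}\omega_i\omega_m|^k\big)^{1/k}\le k\big(\sum_{i<m}a_{im}^2\big)^{1/2}$.
\item[-] \emph{Uniform law of large numbers} \citep[Lemma 2.4]{NM}. Averages of i.i.d.\ random continuous functions on a compact Euclidean set, with integrable supremum norm, converge to their mean uniformly, in probability.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Let $(O_i^*)$ be an independent copy of the sample. The $(i,m)$ term of $\U\phi$ is the conditional expectation, given the sample, of
\[
\phi(O_i,O_m)-\phi(O_i^*,O_m)-\phi(O_i,O_m^*)+\phi(O_i^*,O_m^*).
\]
Exchanging $O_i$ with $O_i^*$ whenever $\omega_i=-1$ preserves the joint distribution and multiplies this expression by $\omega_i\omega_m$. By the Jensen and triangle inequalities,
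\[
\binom N2\E\sup_\theta|\U\phi_\theta|\le4\,\E\sup_\theta|\xi_\theta|,\qquad \xi_\theta=\sum_{i<m}\omega_i\omega_m\phi_\theta(O_i,O_m).
\]
It suffices to show that $\E\sup_\theta|\xi_\theta|\le C(\sum_{i<m}G_{im}^2)^{1/2}$ for a fixed sample, because the right side has mean at most $CN(\E G_{12}^2)^{1/2}$. By scaling, take $\sum G_{im}^2=1$. The weights $G_{im}^2$ then form a probability distribution on pairs. Let $\rho(\theta,\theta')$ be the probability of the pairs at which $\phi_\theta\ne\phi_{\theta'}$.

\emph{Packing.} Any $l$ affine functions on $\R^n$ produce at most $(2l+1)^n$ sign vectors. Indeed, the sets on which the first $l-1$ have fixed signs are convex. The last, unless constant, splits only those sets that meet its zero hyperplane, each into at most three parts. Induction gives the bound $(2l-1)^n+2(2l-1)^{n-1}\le(2l+1)^n$.

Now let $P\ge2$ points have mutual $\rho$-distances above $a\in(0,1]$, and draw $l=\lceil2a^{-1}\log P\rceil$ pairs independently. The chance that two of the corresponding functions agree on all the draws is at most $\binom P2e^{-al}<1$. So some $3l$ affine functions produce at least $P$ sign vectors, and $P\le(6l+1)^n\le Ca^{-n}\sqrt P$. Thus $P\le Ca^{-2n}$.

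\emph{Chaining.} Let $\Theta_j$ be a maximal set with mutual distances above $2^{-j}$. Then $\Theta_0$ is a single point and $|\Theta_j|\le C4^{nj}$. Link each point of $\Theta_j$ to a point of $\Theta_{j-1}$ within distance $2^{1-j}$. By Bonami's inequality with $k=8n$, each $\xi_\theta$ has $L^k$ norm at most $k$, and the increment along such a link has $L^k$ norm at most $2k\,2^{(1-j)/2}$. Since $\rho$ takes finitely many values, for large $j$ every $\xi_\theta$ equals $\xi_{\theta'}$ for some $\theta'\in\Theta_j$. Bounding the largest increment at each level by the $k$th root of the sum of $k$th powers, we obtain
\[
\E\sup_\theta|\xi_\theta|\le k+\sum_{j\ge1}|\Theta_j|^{1/k}\,2k\,2^{(1-j)/2}\le k+C\sum_{j\ge1}2^{-j/4}\le C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Write $M_m=M(\Xi_m)$ and $\zeta=\|R_{im}\|+\|T_{im}\|$. By R2, $\E[M_m(1+\zeta^2)]<\infty$.

\emph{Step 1: the integral formula.} For any real $h$ put
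\[
\psi_{im}(v,\iota)=[D_i-p(v,\iota)]\,f(v,\iota\mid\Xi_m),\qquad
\psi^h_{im}(v,\iota)=\int\K_1(u)\,\psi_{im}(v-hu,\iota)\dd u .
\]
Then $\psi^0_{im}=\psi_{im}$. By C5 and R2, $\psi^h_{im}$ and its gradient in $(v,\iota)$ are continuous in $(v,\iota,h)$ and bounded by $CM_m$. The factor $S_{im}(s)$ equals $2\sgn(R_{im}'s)$ when $I_m$ lies between $I_i$ and $I_i+R_{im}'s$, and vanishes outside that interval. Integrating out $(D_m,V_m,I_m)$ given $\Xi_m$, we find that $\E[g_{im}(s,t)\mid O_i]$ equals
\begin{equation}\label{eq:key}
\lambda_i(s,t,h)=2\,\E\Big[\int_0^{R_{im}'s}\psi^h_{im}(V_i+T_{im}t,\,I_i+y)\dd y\ \Big|\ O_i\Big].
\end{equation}
In the same way, $\E[g_{im}(s,t)\mid O_m]=\lambda_m(s,t,-h)$ and $\lambda_i(s)=\lambda_i(s,0,0)$. The fundamental theorem of calculus turns (\ref{eq:key}) into the identity
\begin{equation}\label{eq:quad}
\lambda_i(s,t,h)=s'A_i(h)+\tfrac12s'H_i(s,h)s+s'\Gamma_i(s,t,h)t,
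\end{equation}
where
\begin{align*}
A_i(h)&=2\,\E[R_{im}\psi^h_{im}(V_i,I_i)\mid O_i],\\
H_i(s,h)&=4\,\E\Big[R_{im}R_{im}'\int_0^1(1-x)\,\partial_\iota\psi^h_{im}(V_i,I_i+xR_{im}'s)\dd x\ \Big|\ O_i\Big],\\
\Gamma_i(s,t,h)&=2\,\E\Big[R_{im}\int_0^1\!\!\int_0^1\nabla_v\psi^h_{im}(V_i+zT_{im}t,\,I_i+xR_{im}'s)'\dd x\dd z\;T_{im}\ \Big|\ O_i\Big].
\end{align*}
By dominated convergence these coefficients are continuous in $(s,t,h)$, and
\begin{equation}\label{eq:dom}
\|A_i\|^2+\|H_i\|+\|\Gamma_i\|\le C(1+\|\Xi_i\|^2),
\end{equation}
which is integrable. Likewise, $\lambda_i$ is twice continuously differentiable, with $\nabla\lambda_i(0)=A_i(0)$ and $\nabla^2\lambda_i(0)=H_i(0,0)$.

The vector $A_i(0)$ is $D_i-p(V_i,I_i)$ times a function of $Z_i$, so it has mean zero. Consequently $B_N=\E A_i(h)\to0$ and $Q(s)=\frac12s'\E[H_i(s,0)]s$. Also
\begin{equation}\label{eq:Q}
Q(s)=2\,\E\int_0^{R_{im}'s}[p(V_i,I_i)-p(V_i,I_i+y)]\,f(V_i,I_i+y\mid\Xi_m)\dd y .
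\end{equation}
The integrand is nonpositive for $y>0$ and nonnegative for $y<0$, so $Q$ is nonincreasing along rays. This proves (a).

Put $\Gamma(s)=\E\Gamma_i(s,0,0)$. Exchanging $i$ and $m$ preserves $D_{im}S_{im}(s)$ and changes the sign of $T_{im}$. In row 3, therefore,
\[
\mu(v_1,v_2,\gamma+s)=-2\,\E\Big[T_{im}\int_0^{R_{im}'s}\psi_{im}(v_1,I_i+y)\dd y\ \Big|\ V_i=v_2\Big].
\]
Differentiating under the expectation gives $\nabla^2_{13}\mu(V_i,V_i,\gamma)=-\E[\Gamma_i(0,0,0)\mid V_i]$, whence the stated value of $\Gamma(0)$.

\emph{Step 2: the projection.} The quantity $L_N-\U g-\E\lambda_i(s,t,h)$ is a weighted sum of the centered variables $\lambda_i(s,t,\pm h)-\E\lambda_i(s,t,\pm h)$. The weights are nonrandom and nonnegative, and they total $2/N$ for each $i$. By continuity and (\ref{eq:dom}), $A_i(\pm h)\to A_i(0)$ in $L^2$. So Chebyshev's inequality shows that the weighted sum of the centered $A_i(\pm h)$ is $\frac2N\sum_iA_i(0)+o_p(N^{-1/2})$. By uniform continuity on compact sets and (\ref{eq:dom}),
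\[
\E\sup_{\|s\|\le c,\ \|t\|\le cN^{-1/2}}\big\{\|H_i(s,\pm h)-H_i(s,0)\|+\|\Gamma_i(s,t,\pm h)-\Gamma_i(s,0,0)\|\big\}\to0 .
\]
Together with the uniform law of large numbers for $H_i(s,0)$ and $\Gamma_i(s,0,0)$, this shows that the weighted sums of the centered $H_i$ and $\Gamma_i$ are uniformly $o_p(1)$. It also shows that, uniformly,
\[
\E\lambda_i(s,t,h)=s'B_N+Q(s)+s'\Gamma(s)t+o(\|s\|^2+\|s\|\|t\|).
\]
Since $\|s\|\|t\|\le c(\|s\|^2+N^{-1})$, part (b) follows from (\ref{eq:quad}) once $\U g$ is shown to be negligible.

\emph{Step 3: the degenerate part.} Put $\bar t=cN^{-1/2}$. We claim that, for large $N$ and all $\delta\ge N^{-1/2}$,
\begin{equation}\label{eq:deg}
\E\sup_{\|s\|\le\delta,\ \|t\|\le\bar t}|\U g(s,t)|\le CN^{-1}(\delta/h^q)^{1/2}.
\end{equation}
This suffices. With $\delta_j=2^jN^{-1/2}$, each $s$ has a least $j\ge0$ with $\|s\|\le\delta_j$, and then $\|s\|^2+N^{-1}\ge\delta_j^2/4$. So by C7,
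\[
\E\sup_{\|s\|\le c,\ \|t\|\le\bar t}\frac{|\U g(s,t)|}{\|s\|^2+N^{-1}}\le C(\sqrt Nh^q)^{-1/2}\sum_{j\ge0}2^{-3j/2}\to0 .
\]

In rows 1 and 2, $g_{im}$ depends on the parameters through one sign and is bounded by $G_{im}=2|\K_h(V_{im})|\,1[|I_{im}|\le\delta\zeta]$. By R2, $\E G_{im}^2\le C\delta h^{-q}\E[M_m\zeta]$, so Lemma \ref{lem:max} gives (\ref{eq:deg}).

In row 3, let $\dot K$ be the derivative of $K$, let $c_K=\int|\dot K|<\infty$, and let $\nu$ be the probability distribution with density $|\dot K|/c_K$. Then
\[
K(u+a)=\int\Big\{K(u)+c_K\sgn(\dot K(x))\big(1[x<u+a]-1[x<u]\big)\Big\}\,\nu(\mathrm dx).
\]
Apply this to both kernel factors, with $u=V_{imj}/h$ and $a=(T_{im}t)_j/h$. It represents $g_{im}$ as an average, over $(x_1,x_2)$, of functions that depend on $(s,t)$ through three signs and are bounded by
\[
G_{im}=2h^{-2}\,1[|I_{im}|\le\delta\zeta]\prod_{j=1}^2\Big\{|K(V_{imj}/h)|+c_K1[|V_{imj}-hx_j|\le\bar t\zeta]\Big\}.
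\]
The square of the $j$th factor integrates in $V_{mj}$ to at most $C(h+\bar t\zeta)$, and $h^2G_{im}\le C$. Using R2 and $\min\{1,y+z\}\le y+z^{2/3}$ for $y,z\ge0$, we get
\begin{align*}
h^4\,\E[G_{im}^2\mid O_i,\Xi_m]&\le C\min\{1,\ M_m\delta\zeta(h^2+\bar t^{\,2}\zeta^2)\}\\
&\le CM_m\big(\delta h^2\zeta+\delta^{2/3}\bar t^{\,4/3}\zeta^2\big).
\end{align*}
Now $\bar t\le c\delta$, and $\bar t\le h^2$ for large $N$ by C7, so $\delta^{2/3}\bar t^{\,4/3}\le C\delta h^2$. Hence $\E G_{im}^2\le C\delta h^{-2}$, uniformly in $(x_1,x_2)$. Applying Lemma \ref{lem:max} for each $(x_1,x_2)$ and averaging gives (\ref{eq:deg}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Write $f_i=f(\cdot\mid\Xi_i)$ and $(\phi\star\chi)(x)=\iint\phi(v,\iota)\chi(v-x,\iota)\dd v\dd\iota$. By Step 1 above, $B_N=\E A_i(h)=\int\K_1(u)\Phi(hu)\dd u$, where
\begin{equation}\label{eq:Phi}
\Phi(x)=2\,\E[R_{im}\psi_{im}(V_i-x,I_i)]=2\,\E\big[R_{im}\{(pf_i)\star f_m-f_i\star(pf_m)\}(x)\big]
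\end{equation}
and $\Phi(0)=0$. Under R4(b), the first expression shows that $\Phi$ has bounded continuous derivatives up to order $\kappa$. Under R4(a), $f_i$ has $\kappa_2$ derivatives in $v$, and $pf_i$ has $\kappa_1$, all with $L^2$ norms at most $CM_i$. Each derivative of $\phi\star\chi$ may be placed, up to sign, on either factor, and $|\phi\star\chi|\le\|\phi\|_{L^2}\|\chi\|_{L^2}$. As $\E[\|R_{im}\|M_iM_m]<\infty$, the second expression gives the same conclusion, with $\kappa=\kappa_1+\kappa_2$. Taylor's theorem and C6 now give $B_N=O(h^\kappa)$, and C7 finishes the proof.
\end{proof}

\end{document}
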